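\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\mom}[1]{\langle|P|^{#1}\rangle}

\title{On a sharp Stam uncertainty principle for generalized Fisher informations and higher moments of momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stam's uncertainty principle bounds the Fisher information of the position of a quantum particle by four times the second moment of its momentum. We determine its counterpart for the generalized Fisher information $I_\beta$, the absolute moment of order $\beta$ of the score. We obtain (i) the inequality $I_\beta\le K_\beta\mom{\beta}$ for all pure or mixed states and $2\le\beta<3$, with an explicit best constant independent of the dimension, and its failure for $\beta\ge3$; (ii) the best constant for nonnegative wave functions, for which the range is $2\le\beta<5$; (iii) sharp reverse inequalities for real wave functions and $1<\beta<2$; (iv) an extension of (i) to any fixed measurement of a unitary family, on average over a long interval of the parameter; and (v) the list of all $(\beta,q)$-Fisher informations, $\beta>1$, that are bounded by a moment of momentum. The last result also shows that, on the line, the $(\beta,q)$-Fisher information is not convex when $q\neq1$ and $q>(\beta-1)/(2\beta-1)$.
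\end{abstract}

\section{Introduction}

Heisenberg's uncertainty relation is the product of two stronger inequalities, as Stam observed \cite{stam}. If $f$ is the position density of a particle on the line, $I_2[f]$ its Fisher information and $P$ the momentum, then, with $\hbar=1$,
\begin{equation}
E[x^2]\,I_2[f]\ge1\qquad\text{and}\qquad I_2[f]\le4\langle P^2\rangle .\label{eq:two}
\end{equation}
The first is the Cram\'er-Rao inequality, which holds for any density. All the quantum content lies in the second, which says that information about position has a cost in momentum. It is known in many-body theory as the Hoffmann-Ostenhof inequality \cite{ho}, and its extension to arbitrary measurements \cite{bc} underlies quantum metrology.

The first inequality has been generalized extensively. Barankin \cite{barankin}, Vajda \cite{vajda} and Boekee \cite{boekee} replaced the variance by a moment of order $\alpha$, and $I_2$ by the moment $I_\beta$ of the score of conjugate order $\beta$. Lutwak, Yang and Zhang \cite{lyz} and Bercher \cite{b12} obtained versions with a second parameter $q$, whose extremals are the generalized $q$-Gaussians. At the end of \cite{b12}, Bercher asks about the uncertainty relations that go with these inequalities, and whether his information $I_{\beta,q}$ is convex. Relations for escort moments were later given in \cite{b13}.

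What is needed to complete the picture is the analogue of the second inequality in (\ref{eq:two}): how much momentum does a generalized Fisher information cost? For $\beta=2$ the answer comes from Parseval's identity. For other orders one has to compare a local, nonquadratic functional of the wave function with a nonlocal quadratic one. Our main result is that every state, in every dimension, satisfies
\begin{equation}
I_\beta[f]\le\frac{\pi\,(\beta-1)^\beta}{\Gamma\!\left(\frac{\beta+1}{2}\right)^2\left(1+\sin\frac{\pi\beta}{2}\right)}\;\mom{\beta},\qquad 2\le\beta<3,\label{eq:intro}
\end{equation}
that this constant is the best possible, and that no such bound exists for $\beta\ge3$. The closest earlier estimates come from the study of roots of Sobolev functions, by Lions and Villani \cite{lv} and by Mironescu \cite{mironescu}. Our method also gives the sharp fractional form of the first, and the best constant in the Hilbertian case of the second.

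Section \ref{sec:def} fixes the notation. In section \ref{sec:main} we state and prove the sharp inequalities. They are all derived from one comparison between the score and the resolvent of $P^2$. In section \ref{sec:other} we show that no moment of momentum controls $I_{\beta,q}$ when $q\ne1$, answer the convexity question, extend (\ref{eq:intro}) to other measurements, and discuss earlier results. Section \ref{sec:remarks} gives two further consequences.

\section{Definitions and notation}\label{sec:def}

\subsection{Generalized Fisher informations}

\begin{defn}
Let $\beta>1$, $q>0$, and let $f\in W^{1,1}_{\rm loc}(\R^d)$ be a probability density such that $M_q[f]=\int f^q\dd x$ is finite. Following \cite{b12,b13}, set
\[
I_{\beta,q}[f]=\left(\frac{q}{M_q[f]}\right)^{\beta}\int_{f>0}\left|f^{q-2}\nabla f\right|^\beta f\dd x,
\qquad
I_\beta[f]=I_{\beta,1}[f]=\int_{f>0}\left|\frac{\nabla f}{f}\right|^\beta f\dd x .
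\]
\end{defn}

The norm is Euclidean, and $\alpha=\beta/(\beta-1)$ is the conjugate exponent. For a real $\psi\in W^{1,1}_{\rm loc}$, not necessarily normalized, we write
\[
J_\beta[\psi]=2^\beta\int_{\psi\ne0}\left|\frac{\nabla\psi}{\psi}\right|^\beta\psi^2\dd x ,
\]
which is $I_\beta[\psi^2]$ expressed through the amplitude. We shall often use that $\nabla\psi=0$ almost everywhere on $\{\psi=0\}$.

\subsection{States and moments of momentum}

For $\psi\in L^2(\R^d)$ with unitary Fourier transform $\hat\psi$, let
\[
T_\beta[\psi]=\int|\xi|^\beta|\hat\psi(\xi)|^2\dd\xi .
\]
It is finite exactly when $\psi$ is in the Sobolev space $H^{\beta/2}$.

\begin{defn}
A state is a unit vector $\Psi\in L^2(\R^d\times Y)$, where $(Y,\nu)$ is a $\sigma$-finite measure space. Its position density and its moments of momentum are
\[
f(x)=\int_Y|\Psi(x,y)|^2\dd\nu(y),\qquad \mom{\beta}=\int_Y T_\beta[\Psi(\cdot,y)]\dd\nu(y).
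\]
\end{defn}

The variable $y$ may be a spin, the positions of other particles, or the label of a component in a mixture. Mixed and reduced states are therefore included. If $\mom{2}$ is finite, then $f\in W^{1,1}$ and $\nabla f=2\,\mathrm{Re}\int\bar\Psi\,\nabla_x\Psi\dd\nu$.

\subsection{The constants}

Let
\[
\Lambda_\beta=\frac{\pi(\beta-1)^\beta}{\Gamma\!\left(\frac{\beta+1}{2}\right)^2},\qquad
K_\beta=\frac{\Lambda_\beta}{1+\sin\frac{\pi\beta}{2}}\quad(1<\beta<3),
\]
and
\[
K_\beta^+=\Lambda_\beta\quad(1<\beta\le4),\qquad
K_\beta^+=\frac{\Lambda_\beta}{1-\sin\frac{\pi\beta}{2}}\quad(4\le\beta<5).
\]
For example, $K_2=K_2^+=4$, $K_3^+=8\pi$ and $K_4^+=144$. As $\beta\uparrow3$, $K_\beta\sim64/(\pi(3-\beta)^2)$.

\section{Generalized Stam uncertainty principles}\label{sec:main}

\subsection{The standard inequality}

For real $\psi\in H^1$, Parseval's identity reads
\begin{equation}
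J_2[\psi]=4\,T_2[\psi].\label{eq:parseval}
\end{equation}
For a general state with finite $\mom{2}$, put $\tau(x)=\int|\nabla_x\Psi|^2\dd\nu$. The Cauchy-Schwarz inequality gives
\begin{equation}
|\nabla f|^2\le4f\tau,\label{eq:cs}
\end{equation}
and hence Stam's bound $I_2[f]\le4\mom{2}$.

\subsection{Sharp inequalities for other moments}

\begin{thm}\label{thm:main}
{[Generalized Stam uncertainty principle]} Let $d\ge1$.
\begin{enumerate}
\item[(a)] If $2\le\beta<3$, every state with finite $\mom{\beta}$ satisfies
\[
I_\beta[f]\le K_\beta\,\mom{\beta}.
\]
\item[(b)] If $2\le\beta<5$, every state with $\Psi\ge0$ and finite $\mom{\beta}$ satisfies
\[
I_\beta[f]\le K_\beta^+\,\mom{\beta}.
\]
\item[(c)] If $1<\beta<2$, every real unit vector $\psi\in L^2(\R^d)$ with $\psi|\psi|\in W^{1,1}_{\rm loc}$ satisfies
\[
I_\beta[\psi^2]\ge K_\beta\,T_\beta[\psi],\qquad\text{and}\qquad I_\beta[\psi^2]\ge K_\beta^+\,T_\beta[\psi]\quad\text{if }\psi\ge0 .
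\]
\end{enumerate}
All these constants are optimal, in every dimension. No finite constant is possible in (a) for $\beta\ge3$, or in (b) for $\beta\ge5$.
\end{thm}

The two thresholds come from the zeros of the wave function. Near a zero of order $m$ on the line, the integrand of $J_\beta$ behaves as $|x|^{2m-\beta}$, and a smooth nonnegative function has $m\ge2$. Part (c) applies to $\psi=\sqrt f$ for every weakly differentiable density $f$. The proof needs two propositions.

\subsection{An inequality for the resolvent}

Fix $r>0$ and $\eta\in\{0,1\}$. The value $\eta=1$ will serve for real functions and $\eta=0$ for nonnegative ones. For $t>0$, define
\[
A(t)=\eta\,\Gamma(1+r)e^{-t}+r\int_0^te^{s-t}s^{r-1}\dd s,\qquad B(t)=r\int_t^\infty e^{t-s}s^{r-1}\dd s .
\]
These are the exponential averages, to the left and to the right of $t$, of the derivative of $x_+^r-\eta x_-^r$, where $x_\pm=\max\{\pm x,0\}$. Put $a=t^{-r}A$ and $b=t^{-r}B$, so that
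\begin{equation}
\begin{split}
a(t)&=\eta\,\Gamma(1+r)t^{-r}e^{-t}+r\int_0^1e^{-ts}(1-s)^{r-1}\dd s,\\
b(t)&=r\int_0^\infty e^{-ts}(1+s)^{r-1}\dd s .
\end{split}\label{eq:ab}
\end{equation}
Both functions are positive and have negative derivatives. As $t\to\infty$, Watson's lemma gives $a=r/t-r(r-1)/t^2+O(t^{-3})$ and $b=r/t+r(r-1)/t^2+O(t^{-3})$. Thus
\begin{equation}
a(t)b(t)=r^2t^{-2}+O(t^{-4}).\label{eq:watson}
\end{equation}
We define an even function $g\ge0$ by $g(0)=0$ and
\begin{equation}
g(\pm r/t)=\frac1t\int_t^\infty a(s)b(s)\dd s .\label{eq:g}
\end{equation}

\begin{prop}\label{prop:res}
{[Resolvent inequality]} Let $\psi\in L^2(\R)$ be real and locally absolutely continuous. If $\eta=0$, assume that $\psi\ge0$. Then, for every $\lambda>0$,
\begin{equation}
\int\frac{\xi^2}{\lambda^2+\xi^2}\,|\hat\psi(\xi)|^2\dd\xi\le\int_{\psi\ne0}g\!\left(\frac{\psi'}{\lambda\psi}\right)\psi^2\dd x .\label{eq:res}
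\end{equation}
\end{prop}

\begin{proof}
By scaling we may take $\lambda=1$. The left side is then
\begin{equation}
\sup_w\int\left(-2\psi w'-w^2-w'^2\right)\dd x,\label{eq:sup}
\end{equation}
where $w$ runs over the real functions in $C_c^\infty(\R)$. Indeed, the functional is continuous on $H^1$ and is maximal at $\hat w=i\xi\hat\psi/(1+\xi^2)$. We shall bound its integrand pointwise after adding an exact derivative.

\emph{Construction of the exact derivative.} Let $z=(a+b)/2$ and $v=(b-a)/2$. From $A'=rt^{r-1}-A$ and $B'=B-rt^{r-1}$ we get
\begin{equation}
z'=v-\frac rt\,z,\qquad v'=z-\frac rt\,(1+v).\label{eq:ode}
\end{equation}
The function $z$ is a decreasing diffeomorphism of $(0,\infty)$ onto itself, and $v\to0$ as $t\to\infty$. Hence there is an odd function $F\in C^1(\R)$ with $F'(z(t))=2v(t)$ and $F'(0)=0$. As $t\to0$, the ratio $v/z=(B-A)/(B+A)$ tends to $1-\eta$. Therefore
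\begin{equation}
F(\zeta)=(1-\eta)\,\zeta|\zeta|+o(\zeta^2)\qquad\text{as }|\zeta|\to\infty.\label{eq:Finf}
\end{equation}
Set
\[
U(\zeta)=2\zeta+2F(\zeta)-\zeta F'(\zeta),\qquad V(\zeta)=\zeta^2-\tfrac14F'(\zeta)^2 .
\]
These functions are continuous and vanish at $0$. The first is odd and the second is even, with $V(z(t))=a(t)b(t)>0$. We claim that
\begin{equation}
u\,U(\zeta)-V(\zeta)\le g(u)\qquad\text{for all }u,\zeta\in\R.\label{eq:key}
\end{equation}
By (\ref{eq:ode}),
\begin{align*}
\frac{\mathrm d}{\mathrm dt}U(z(t))&=2(1+v)z'-2zv'=2(v+v^2-z^2),\\
\frac{\mathrm d}{\mathrm dt}V(z(t))&=2zz'-2vv'=\frac{2r}{t}(v+v^2-z^2).
\end{align*}
It follows that $\frac{\mathrm d}{\mathrm dt}U(z(t))=(t/r)(ab)'<0$, so $U>0$ on $(0,\infty)$. Let $u=r/t_0>0$. The derivative of $uU(z(t))-V(z(t))$ is $(t/t_0-1)(ab)'(t)$. This function is therefore maximal at $t=t_0$, where its value is
\[
-\int_{t_0}^\infty\left(\frac{t}{t_0}-1\right)(ab)'(t)\dd t=\frac1{t_0}\int_{t_0}^\infty ab\dd t=g(u).
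\]
This proves (\ref{eq:key}) for $u,\zeta>0$, and by parity for $u,\zeta<0$. If $u\zeta\le0$, the left side of (\ref{eq:key}) is nonpositive. The claim follows.

\emph{Integration.} Fix a real $w\in C_c^\infty(\R)$ and let
\[
D=2\psi'w-w^2-w'^2+(1-\eta)(w|w|)'.
\]
This function is integrable, and $\int D\dd x$ is the integral in (\ref{eq:sup}). On the open set $\{\psi\ne0\}$, put $u=\psi'/\psi$, $\zeta=w/\psi$ and
\[
R=\psi^2F(\zeta)-(1-\eta)\,w|w| .
\]
There $R$ is locally absolutely continuous, and $(\psi^2F(\zeta))'=\psi^2u\,(2F-\zeta F')+\psi F'w'$. Completing the square and using (\ref{eq:key}), we find
\begin{equation}
D+R'=\psi^2\left[uU(\zeta)-V(\zeta)\right]-\left(w'-\tfrac12\psi F'(\zeta)\right)^2\le\psi^2g(u).\label{eq:point}
\end{equation}
By (\ref{eq:Finf}), and because $\psi>0$ on this set when $\eta=0$, we have $|R|\le\varepsilon w^2+C_\varepsilon\psi^2$ for every $\varepsilon>0$. So $R$ tends to $0$ at each finite endpoint of a component of $\{\psi\ne0\}$. It also vanishes near an infinite endpoint, since $w$ has compact support. Integrating (\ref{eq:point}) gives $\int D\le\int\psi^2g(u)$ on each component.

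Almost everywhere on $\{\psi=0\}$ we have $\psi'=0$, and hence $D\le-(|w|-|w'|)^2\le0$. Adding up and taking the supremum over $w$ proves (\ref{eq:res}).
\end{proof}

\subsection{From the resolvent to powers}

We shall integrate (\ref{eq:res}) against $\lambda^{\beta-1}\mathrm d\lambda$, with the choice
\[
r=\frac{\beta-1}{2},\qquad\text{for which}\qquad\cos\pi r=\sin\frac{\pi\beta}2 .
\]

\begin{prop}\label{prop:mellin}
Let $1<\beta<4$, $\beta\ne2$. Put $k=0$ if $\beta<2$, $k=1$ if $\beta>2$, and $c_\beta=\pi/(2\cos\pi r)$. Then
\[
\int_0^\infty\left(\frac{s^2}{1+s^2}-ks^2\right)\frac{\mathrm ds}{s^{1+\beta}}=c_\beta,\qquad
\int_0^\infty\left(g(s)-ks^2\right)\frac{\mathrm ds}{s^{1+\beta}}=2^\beta c_\beta\,\frac{1+\eta\cos\pi r}{\Lambda_\beta},
\]
and both integrals converge absolutely.
\end{prop}

\begin{proof}
The first formula is a standard Beta integral. In the second, substitute $s=r/t$, insert (\ref{eq:g}) and $r^2/t^2=t^{-1}\int_t^\infty r^2s^{-2}\dd s$, and exchange the integrations. The result is
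\[
\frac{1}{2r^{\beta+1}}\int_0^\infty\left(A(t)B(t)-kr^2t^{2r-2}\right)\dd t .
\]
This converges absolutely, by (\ref{eq:watson}) and the boundedness of $AB$ near $0$, which justifies the exchange. Since $\Lambda_\beta=\pi(2r)^\beta/\Gamma(1+r)^2$, it remains to prove that
\begin{equation}
\int_0^\infty\left(AB-kr^2t^{2r-2}\right)\dd t=r\,\Gamma(1+r)^2\left(\frac1{\cos\pi r}+\eta\right).\label{eq:AB}
\end{equation}
The term in $\eta$ follows from $\int_0^\infty e^{-t}B(t)\dd t=r\Gamma(1+r)$, so we may take $\eta=0$. For $0<r<1/2$, Fubini's theorem and the reflection formula give
\begin{align*}
\int_0^\infty AB\dd t&=r^2\int_0^\infty\!\!\int_0^\infty\ell\,e^{-\ell}\,s^{r-1}(s+\ell)^{r-1}\dd s\dd\ell\\
&=r^2\,\Gamma(1+2r)\,\frac{\Gamma(r)\Gamma(1-2r)}{\Gamma(1-r)}=\frac{r\,\Gamma(1+r)^2}{\cos\pi r}.
\end{align*}

For $1/2<r<3/2$ we use analytic continuation. The product $AB$ is holomorphic in $r$ for $\mathrm{Re}\,r>0$. Its bound on $0<t\le1$ and the expansion (\ref{eq:watson}) are locally uniform in $r$. Hence
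\[
\int_0^1AB\dd t+\int_1^\infty\left(AB-r^2t^{2r-2}\right)\dd t
\]
is holomorphic in the strip $0<\mathrm{Re}\,r<3/2$. It equals $r\Gamma(1+r)^2/\cos\pi r+r^2/(2r-1)$ on $(0,1/2)$, and therefore in the whole strip minus the point $1/2$. For $r>1/2$, subtracting $\int_0^1r^2t^{2r-2}\dd t=r^2/(2r-1)$ gives (\ref{eq:AB}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In steps 1 to 3, $\psi$ is a real function on the line.

\emph{Step 1: $1<\beta<2$.} For an even function $\varphi$ with $\varphi(0)=0$,
\[
\int_0^\infty\varphi(u/\lambda)\,\lambda^{\beta-1}\dd\lambda=|u|^\beta\int_0^\infty\varphi(s)\,s^{-1-\beta}\dd s .
\]
Let $\psi$ be as in Proposition \ref{prop:res}, and integrate (\ref{eq:res}) against $\lambda^{\beta-1}\mathrm d\lambda$. All integrands are nonnegative, and Proposition \ref{prop:mellin} gives
\begin{equation}
c_\beta\,T_\beta[\psi]\le c_\beta\,\frac{1+\eta\sin\frac{\pi\beta}2}{\Lambda_\beta}\,J_\beta[\psi].\label{eq:both}
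\end{equation}
Since $c_\beta>0$, we obtain $J_\beta\ge K_\beta T_\beta$, and $J_\beta\ge K^+_\beta T_\beta$ if $\psi\ge0$.

\emph{Step 2: $2\le\beta<3$ with $\eta=1$, and $2\le\beta<4$ with $\eta=0$.} The case $\beta=2$ is (\ref{eq:parseval}). Let $\beta>2$ and $\psi\in H^{\beta/2}$, with $\psi\ge0$ if $\eta=0$. Suppose first that $J_\beta[\psi]$ is finite. From (\ref{eq:res}) subtract the identity
\[
\int\frac{\xi^2}{\lambda^2}|\hat\psi|^2\dd\xi=\int_{\psi\ne0}\left(\frac{\psi'}{\lambda\psi}\right)^2\psi^2\dd x,
\]
and integrate as before. Fubini's theorem applies, because $T_\beta$ and $J_\beta$ are finite and the integrals of Proposition \ref{prop:mellin} converge absolutely. We obtain (\ref{eq:both}) again, but now $c_\beta<0$. Thus $J_\beta\le K_\beta T_\beta$ for $\eta=1$, and $J_\beta\le K^+_\beta T_\beta$ for $\eta=0$.

The assumption $J_\beta<\infty$ is removed by approximation. For $\eta=1$ use the functions $p(x)e^{-x^2}$ with $p$ a real polynomial. They are dense among the real functions of $H^{\beta/2}$, and have finite $J_\beta$ since $\beta<3$. For $\eta=0$ use
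\begin{equation}
\varphi(x)+\delta e^{-x^2},\qquad 0\le\varphi\in C_c^\infty(\R),\quad\delta>0 .\label{eq:class}
\end{equation}
These have finite $J_\beta$ for every $\beta$, and are dense in the nonnegative cone by mollification and cutoff. If $\psi_n\to\psi$ in $H^{\beta/2}$, then $\psi_n$ and $\psi_n'$ converge almost everywhere along a subsequence. Fatou's lemma gives $J_\beta[\psi]\le\liminf J_\beta[\psi_n]$ along it, while $T_\beta[\psi_n]\to T_\beta[\psi]$.

\emph{Step 3: $4\le\beta<5$ and $\psi\ge0$.} By the same approximation we may assume that $\psi$ has the form (\ref{eq:class}). Let $u=\psi'/\psi$ and $S=\int\psi^2|u|^\beta=\int\psi'^2|u|^{\beta-2}$. The integral of $(\psi^2|u|^{\beta-2}u)'$ vanishes. Together with H\"older's inequality for the measure $\psi'^2\mathrm dx$, this gives
\begin{align*}
\frac{\beta-3}{\beta-1}\,S=\int|u|^{\beta-2}\psi\psi''\dd x
&\le\int_{\psi'\ne0}|u|^{\beta-3}\left|\frac{\psi''}{\psi'}\right|\psi'^2\dd x\\
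&\le S^{\frac{\beta-3}{\beta-2}}\left(2^{2-\beta}J_{\beta-2}[\psi']\right)^{\frac1{\beta-2}} .
\end{align*}
Since $2\le\beta-2<3$, step 2 applies to the real function $\psi'$, and
\[
J_\beta[\psi]\le4\left(\frac{\beta-1}{\beta-3}\right)^{\beta-2}K_{\beta-2}\,T_{\beta-2}[\psi']=K_\beta^+\,T_\beta[\psi].
\]

\emph{Step 4: any dimension.} Let $\psi$ be real on $\R^d$. Assume $\psi\in H^{\beta/2}$ if $\beta\ge2$, and $\psi\in L^2\cap W^{1,1}_{\rm loc}$ if $\beta<2$. For a unit vector $\omega$, apply the preceding steps on almost every line parallel to $\omega$ and integrate over these lines. By Plancherel's theorem in the transverse variables, this compares
\[
2^\beta\int_{\psi\ne0}\left|\frac{\omega\cdot\nabla\psi}{\psi}\right|^\beta\psi^2\dd x\qquad\text{with}\qquad\int|\omega\cdot\xi|^\beta|\hat\psi|^2\dd\xi ,
\]
with the one-dimensional constants. For any vector $p$, the average of $|\omega\cdot p|^\beta$ over the sphere is a fixed multiple of $|p|^\beta$. This multiple cancels, so the inequalities between $J_\beta$ and $T_\beta$ hold unchanged.

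Under the hypothesis of (c), consider $\psi_\delta=\mathrm{sign}(\psi)(|\psi|-\delta)_+$. It is a Lipschitz function of $\psi|\psi|$, so it lies in $W^{1,1}_{\rm loc}$. Since $|\psi_\delta|^{2-\beta}\le|\psi|^{2-\beta}$, we have $J_\beta[\psi_\delta]\le I_\beta[\psi^2]$. As $\delta\to0$, $\psi_\delta\to\psi$ in $L^2$, where $T_\beta$ is lower semicontinuous. This proves (c).

\emph{Step 5: general states.} Since $|\xi|^\beta$ is even, $T_\beta[\psi]=T_\beta[\mathrm{Re}\,\psi]+T_\beta[\mathrm{Im}\,\psi]$. After doubling $Y$ we may therefore assume that $\Psi$ is real. For $\beta\ge2$ and almost every $x$, H\"older's inequality gives
\[
\tau(x)\le f(x)^{1-2/\beta}\left(\int_{\Psi\ne0}\left|\frac{\nabla_x\Psi}{\Psi}\right|^\beta\Psi^2\dd\nu\right)^{2/\beta}.
\]
With (\ref{eq:cs}), this yields
\begin{equation}
I_\beta[f]\le2^\beta\int_{f>0}\tau^{\beta/2}f^{1-\beta/2}\dd x\le\int_YJ_\beta[\Psi(\cdot,y)]\dd\nu(y).\label{eq:mixed}
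\end{equation}
Step 4 now gives (a) and (b).

\emph{Step 6: optimality.} On the line, let $\sigma\in\{-1,0,1\}$, $\rho=r+\delta$ with $\delta>0$, and
\[
h(x)=\left(x_+^\rho+\sigma x_-^\rho\right)e^{-|x|}.
\]
Then $\hat h=(2\pi)^{-1/2}\Gamma(1+\rho)\left[(1+i\xi)^{-1-\rho}+\sigma(1-i\xi)^{-1-\rho}\right]$, and
\begin{align*}
J_\beta[h]&=2^\beta(1+\sigma^2)\int_0^\infty|\rho-x|^\beta x^{2\delta-1}e^{-2x}\dd x,\\
T_\beta[h]&=\frac{\Gamma(1+\rho)^2}{\pi}\int_0^\infty\frac{1+\sigma^2+2\sigma\cos\left(2(1+\rho)\arctan\xi\right)}{(1+\xi^2)^{1+\rho}}\,\xi^\beta\dd\xi .
\end{align*}
As $\delta\to0$, the first integral is dominated by small $x$ and the second by large $\xi$:
\[
2\delta\,J_\beta[h]\to(1+\sigma^2)(\beta-1)^\beta,\qquad
2\delta\,T_\beta[h]\to\frac{\Gamma(1+r)^2}{\pi}\left(1+\sigma^2-2\sigma\cos\pi r\right).
\]
Hence $J_\beta[h]/T_\beta[h]\to\Lambda_\beta/(1-\sigma\sin\frac{\pi\beta}2)$. The choice $\sigma=-1$ gives $K_\beta$. The choices $\sigma=0$ and $\sigma=1$ give the two expressions of $K_\beta^+$. In dimension $d$, multiply $h(x_1)$ by a normalized Gaussian in the other variables and let its width tend to infinity. Both functionals tend to their one-dimensional values, by dominated convergence.

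Finally, the Schwartz function $x_1e^{-|x|^2}$ has $J_\beta=\infty$ for $\beta\ge3$, and $x_1^2e^{-|x|^2}$ has $J_\beta=\infty$ for $\beta\ge5$.
\end{proof}

\section{Inequalities for other informations and other measurements}\label{sec:other}

\subsection{The $(\beta,q)$-Fisher informations}

The information $I_{\beta,q}$ is invariant under translations. For $q=1$ it is convex, so mixing translates of a density cannot increase it. For $q\ne1$, mixing can increase it without bound.

\begin{prop}\label{prop:mix}
Let $\beta>1$, $q>0$ and $q\ne1$. Let $f_0$ be a positive $C^1$ density on $\R^d$ with $M_q[f_0]<\infty$, such that $f_0$ and $\nabla f_0$ tend to zero at infinity. Then $I_{\beta,q}$ is unbounded on the convex hull of the translates of $f_0$.
\end{prop}

\begin{proof}
Let $f(x)=\sum_{j=0}^Nt_jf_0(x-jLe_1)$, with positive weights of sum one, and let $L\to\infty$. Then $M_q[f]\to M_q[f_0]\sum t_j^q$, as one sees by approximating $f_0$ in $L^q$ by compactly supported functions. Fatou's lemma, applied on the disjoint balls of radius $L/2$ centered at the points $jLe_1$, gives
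\[
\liminf_{L\to\infty}I_{\beta,q}[f]\ge I_{\beta,q}[f_0]\;\frac{\sum_jt_j^{\beta(q-1)+1}}{\big(\sum_jt_j^q\big)^\beta}.
\]
Take $t_0=1-t$ and $t_1=\dots=t_N=t/N$. As $N\to\infty$, the last factor tends to $t^{1-\beta}$ if $q<1$, and to $(1-t)^{1-\beta}$ if $q>1$. Both are unbounded for $0<t<1$, and $I_{\beta,q}[f_0]>0$.
\end{proof}

Consequently $I_{\beta,q}$ is not convex as soon as it is finite at one such $f_0$. On the line one can take a Gaussian for $q>1$, and $f_0\propto(1+|x|^\alpha)^{1/(q-1)}$ for $1/(1+\alpha)<q<1$. The convexity question of \cite{b12} thus has a negative answer for every $q\ne1$ with $q>1/(1+\alpha)=(\beta-1)/(2\beta-1)$. This is the whole range in which the extremal $q$-Gaussian has a finite moment of order $\alpha$.

\begin{thm}\label{thm:class}
{[Admissible orders]} Let $d\ge1$, $\beta>1$, $q>0$ and $\kappa>0$. There is a finite $C$ such that
\[
I_{\beta,q}[f]^{1/\beta}\le C\,\mom{\kappa}^{1/\kappa}
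\]
for all states, pure or mixed, for which the left side is defined, if and only if
\[
q=1,\qquad\beta<3,\qquad\kappa\ge\max\{2,\beta\}.
\]
\end{thm}

\begin{proof}
For $q=1$, the two sides are nondecreasing in $\beta$ and in $\kappa$ respectively. Sufficiency then follows from Theorem \ref{thm:main}(a) at the order $\max\{2,\beta\}$.

For necessity, note that all mixtures of translates of a Gaussian wave function have the same momentum distribution. Proposition \ref{prop:mix} therefore forces $q=1$. The wave function $x_1e^{-|x|^2}$ then forces $\beta<3$.

If $\kappa<2$, let $\psi_N=e^{-|x|^2}(1+N^{-\kappa/2}\cos Nx_1)$. As $N\to\infty$, its norm has a positive limit and $T_\kappa[\psi_N]$ stays bounded, while $J_\beta[\psi_N]\ge cN^{\beta(1-\kappa/2)}\to\infty$.

If $\kappa<\beta$, let $\varphi$ be real, smooth, normalized and supported in the unit ball. Mix $N^{d/2}\varphi(Nx)$, with probability $N^{-\kappa}$, and $\varphi(x-3e_1)$, with the remaining probability. Then $\mom{\kappa}\le2T_\kappa[\varphi]$, while $I_\beta[f]\ge N^{\beta-\kappa}J_\beta[\varphi]\to\infty$.
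\end{proof}

\subsection{Arbitrary measurements}

Let $H$ be a self-adjoint operator and $\varrho$ a density operator on a separable Hilbert space, with $\langle H^2\rangle<\infty$. Let $\Pi$ be a positive operator valued measure on a standard Borel space, independent of the parameter $\theta$. The outcome of the measurement has the law
\[
p_\theta(S)=\mathrm{tr}\left(e^{-i\theta H}\varrho\,e^{i\theta H}\,\Pi(S)\right).
\]
Its derivative $\dot p_\theta$ is a finite signed measure, and $|\dot p_\theta(S)|^2\le4\langle H^2\rangle\,p_\theta(S)$ by the Cauchy-Schwarz inequality. The score $\mathrm d\dot p_\theta/\mathrm dp_\theta$ therefore exists. We denote by $I_\beta(\theta)$ its absolute moment of order $\beta$ under $p_\theta$.

For $\beta>2$, no moment of $H$ bounds $I_\beta(\theta)$ pointwise. A two-level system already gives $p_\theta(\pm)=(1\pm\cos\theta)/2$, for which $I_\beta(\theta)\sim|\theta/2|^{2-\beta}$ as $\theta\to0$. For $\beta\ge3$ this is not even locally integrable. Below that order, the average obeys the same bound as a position measurement.

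\begin{thm}\label{thm:meas}
{[Generalized Braunstein-Caves inequality]} Let $2\le\beta<3$ and $E_0\in\R$, and suppose that $\Delta=\langle|H-E_0|^\beta\rangle^{1/\beta}$ is finite and positive. For every $\Pi$ as above and every interval $\Theta$ of length $L$,
\[
\frac1L\int_\Theta I_\beta(\theta)\dd\theta\le K_\beta\,\Delta^\beta\left(1+C_\beta(L\Delta)^{-1/\beta}\right)^\beta,
\]
where $C_\beta$ depends only on $\beta$. The constant $K_\beta$ cannot be lowered.
\end{thm}

\begin{proof}
We may take $E_0=0$. Suppose first that $\Pi$ has finitely many outcomes $m$. Write $\varrho=\sum_j|\varphi_j\rangle\langle\varphi_j|$, let $(e_l)$ be an orthonormal basis, and let $\mu$ be the spectral distribution of $H$ in the state $\varrho$. Choose a real $\chi\in C_c^\infty(\R)$ equal to one on $\Theta$, and set
\[
\Psi_m(\theta;j,l)=\chi(\theta)\,\big\langle e_l,\Pi_m^{1/2}e^{-i\theta H}\varphi_j\big\rangle .
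\]
Taking Fourier transforms in $\theta$ and using $\sum_m\Pi_m=1$, we have
\[
\sum_{j,l}|\Psi_m|^2=\chi(\theta)^2p_\theta(m),\qquad\sum_{m,j,l}|\hat\Psi_m(\xi;j,l)|^2=\int|\hat\chi(\xi+s)|^2\dd\mu(s).
\]
The inequality of Theorem \ref{thm:main}(a) is homogeneous, so it applies to each unnormalized $\Psi_m$, with $\theta$ as the position. Summing over $m$ and using Minkowski's inequality,
\[
\int_\Theta I_\beta(\theta)\dd\theta\le K_\beta\iint|\xi-s|^\beta|\hat\chi(\xi)|^2\dd\xi\dd\mu(s)
\le K_\beta\left(\Delta\|\chi\|_2^{2/\beta}+T_\beta[\chi]^{1/\beta}\right)^\beta .
\]
Let $\chi$ decrease to zero over a length $1/\Delta$ on each side of $\Theta$, following a fixed smooth profile. Then $\|\chi\|_2^2\le L+2/\Delta$. Since $\chi'$ is a sum of two rescaled bumps, $T_\beta[\chi]=T_{\beta-2}[\chi']\le C\Delta^{\beta-1}$. This gives the stated bound.

For a general $\Pi$, take a refining sequence of finite partitions that generates the Borel sets. Their scores are conditional expectations of the full score, so their informations increase to $I_\beta(\theta)$. The bound follows by monotone convergence.

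For optimality, take $H=P$ on the line, $E_0=0$, and the position measurement. Then $I_\beta(\theta)=I_\beta[f]$ for all $\theta$. Letting $L\to\infty$ gives back Theorem \ref{thm:main}(a), whose constant is optimal.
\end{proof}

\subsection{Relation to earlier results}

At $\beta=2$, Theorems \ref{thm:main} and \ref{thm:meas} are contained in \cite{stam,ho,bc}. Gessner and Smerzi \cite{gs} studied the supremum of $I_\beta(\theta)$ over measurements. For $1\le\beta\le2$ they bounded it in terms of the variance of $H$ and computed it for pure states. Theorem \ref{thm:meas} treats the orders above $2$.

The case $\beta=4$ of Theorem \ref{thm:main}(b) is the estimate of Lions and Villani \cite{lv} for the square root of a nonnegative function in $H^2$. It follows from an integration by parts, which step 3 adapts. Mironescu \cite{mironescu} proved that $u\mapsto|u|^s$ maps $W^{1,p}$ into $W^{s,p/s}$ for $0<s<1<p$. With $p=\beta$ and $s=\beta/2$, this is the nonnegative case of Theorem \ref{thm:main}(c) with an unspecified constant. Roots of functions in H\"older classes are studied in \cite{gg}. We are not aware of an earlier determination of the best constants for any $\beta$ other than $2$ and $4$.

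The threshold $\beta=3$ is also the one below which $\psi\mapsto|\psi|$ is bounded on $H^{\beta/2}$ \cite{bm}. For $2<\beta<3$, this map strictly increases $T_\beta$ on functions that change sign \cite{mn}. So, unlike at $\beta=2$, one cannot reduce part (a) to part (b) without loss by taking the modulus.

The tools in the proof are classical. The exact derivative in Proposition \ref{prop:res} is built by the Weierstrass-Hilbert method of fields of extremals, see \cite[Chapter VII]{hlp}, here with the translates and multiples of $x_+^r-\eta x_-^r$. Fractional powers are written through resolvents as in \cite{bala}, and the average over directions is used for fractional Hardy inequalities in \cite{ls}. The new ingredient is the inequality (\ref{eq:res}).

\section{Further remarks}\label{sec:remarks}

\subsection{Local momentum}

The middle term of (\ref{eq:mixed}) obeys the same bound as $I_\beta$. For a complex wave function $\psi\in H^{\beta/2}(\R^d)$ and $2\le\beta<3$, this reads
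\[
\int_{\psi\neq0}\left|\frac{-i\nabla\psi}{\psi}\right|^\beta|\psi|^2\dd x\le2^{-\beta}K_\beta\,T_\beta[\psi].
\]
The vector $-i\nabla\psi/\psi$ is the weak value of momentum given the position, and its real part is the Bohm momentum. Moments of the weak value are thus sharply controlled by the ordinary moments of momentum in this range. At order $3$ they can be infinite for a Schwartz function.

\subsection{Uncertainty relative to the nodes}

Consider a state on the line with finite $\mom{\beta}$, $2\le\beta<3$, whose density vanishes on a nonempty closed set $Z$. The classical Hardy inequality for $f^{1/\beta}$ gives $I_\beta[f]\ge(\beta-1)^\beta E[\mathrm{dist}(x,Z)^{-\beta}]$. Therefore
\[
\mom{\beta}\ge\frac1\pi\,\Gamma\!\left(\tfrac{\beta+1}2\right)^2\left(1+\sin\tfrac{\pi\beta}2\right)E\left[\mathrm{dist}(x,Z)^{-\beta}\right].
\]
For a single node this is a Hardy-Rellich inequality of the type studied by Yafaev \cite{yafaev}, and the functions of step 6 show that it is sharp. The same constant thus serves for any set of nodes. Similarly, the factor $\Gamma(\frac{\beta+1}2)^2/\pi$ that enters $K_\beta^+$ is, for $\beta<2$, the half-line Hardy constant found by Bogdan and Dyda \cite{bd}.

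\section{Conclusions}

The Cram\'er-Rao half of Heisenberg's relation extends to a wide range of orders $(\beta,q)$. The quantum half, understood as a bound on $I_{\beta,q}$ of the position density by a moment of momentum, holds for all states only when $q=1$ and $\beta<3$. For moments of matching order $2\le\beta<3$ we have found its best constant. This constant is the same in every dimension, for mixed states, and on average for every fixed measurement. The same method gives the best constants for nonnegative wave functions up to order $5$, and in the reverse inequalities for real wave functions between orders $1$ and $2$.

We have not determined the best constants in Theorem \ref{thm:class} for $\kappa>\beta>2$. Also, Theorem \ref{thm:main} and the generalized Cram\'er-Rao inequality have different extremals when $\beta\neq2$. Their product is a valid uncertainty relation between moments of position and momentum, but we do not claim that it is sharp.

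\end{document}
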